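\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\sgn}{sgn}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{Elementary Concentration Proofs for Hyperplane Boundary Scores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give short, self-contained proofs of the two concentration theorems of Hickok, Galanti, Al Dalahmah, and Blumberg for their hyperplane boundary score. For interior points, we reverse the sign of one sample point and apply a one-dimensional inequality that follows from Cauchy--Schwarz. No normal approximation or uniform convergence theorem is needed. For boundary points, we observe that the neighbors on the wrong side of the hyperplane lie in a wedge, and we bound its angle. The first proof makes the constants in the interior bound explicit. The second improves the boundary rate from $n/k^{1/3}$ to $\sqrt{n/k}$, for $k$ neighbors in dimension $n$.
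\end{abstract}

\section{Introduction}

In a point cloud sampled from a manifold with boundary, the neighbors of an interior point roughly fill a ball, and the neighbors of a boundary point roughly fill a half ball. \citet{hickok} turn this difference into a boundary detector. Through each data point they pass the hyperplane orthogonal to the mean displacement of its neighbors, and they record the fraction of neighbors on the positive side. Their main theoretical result is a pair of theorems: this fraction concentrates near $1/2$ for a ball and near $1$ for a half ball. The hyperplane is computed from the same points that are then counted, so a proof has to control the dependence between the sides on which different points fall. This note shows that symmetry and second moments are enough to do so.

\subsection{Contributions}

We prove both theorems in every dimension and for every neighborhood size covered by the original statements, with bounds that are at least as strong.

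The interior proof rests on one observation. Set two points aside. Unless the sum of the remaining points has a small component along one of the two, that sum alone decides the side on which each of them falls. Negating the first point then switches its side and leaves the side of the second unchanged, so this case contributes nothing to their correlation. What remains is the probability that a sum of independent real variables lies in $[-2,2]$, which we bound in a few lines.

The boundary proof sets one point aside. If the mean of the other points makes an angle $\theta$ with the true normal, this point falls on the wrong side with probability at most $\theta/\pi$. The variance of the sample mean then bounds $\E[\theta]$.

The only probabilistic inequalities used without proof are those of Markov and Cauchy--Schwarz.

\subsection{Related Work}

The closest work is \citet{hickok}, and we know of no other published proof of these two statements. Their interior proof has six supporting lemmas. It applies the Berry--Esseen theorem in one dimension to the mean of the score and in two dimensions to the covariances, which requires third moments, Gautschi's inequality, and a comparison of Gaussian quadrant probabilities. All of these steps are absent here. Their boundary proof has four supporting lemmas. It computes a marginal density, takes a union bound over the coordinates of the sample mean, and optimizes a threshold. We keep their opening reductions, to a pair of points for the ball and to a single point for the half ball, and the standard computation in Lemma~\ref{lem:variance}.

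A second route to the interior theorem is uniform convergence over half spaces \citep{vc}; see \citet{kl} for recent results. One counts the ways in which a hyperplane can split the sample \citep{cover}, introduces random signs, applies an exponential tail bound to each split, takes a union bound, and converts the result to the required form. This gives exponential tails, which are stronger than the theorem asks for and which we do not recover. Our proof needs neither the counting theorem nor an exponential inequality.

The devices that we use have earlier sources. Bounding a second moment by the chance that removing sample points changes a decision is the stability method of \citet{rw} and \citet{dw}. The latter paper is the nearest precedent for our interior argument: for classifiers defined by sums of potentials, it bounds the mean squared error of the leave-one-out estimate by $O(k^{-1/2})$. Lemma~\ref{lem:interval} and its proof are a bounded, identically distributed case of the concentration inequality from Stein's method; see \citet{hochen} and \citet[Chapter~3]{cgs}. The wedge probability $\theta/\pi$ is the classical calculation that also underlies random hyperplane rounding \citep{gw}. Finally, \citet{cps} prove error bounds for the normalized sum of displacements as an estimator of the boundary normal, allowing curved boundaries and non-uniform density. Our contribution is to combine these devices into short proofs for the hyperplane score.

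\section{Hyperplane score for boundary detection}

\subsection{The score}

Let $z_1,\ldots,z_k\in\R^n$ be the neighbors of a data point, in local coordinates that place the data point at the origin. The method of \citet{hickok} computes
\begin{equation*}
    w:=\frac{z_1+\cdots+z_k}{\norm{z_1+\cdots+z_k}}\,,
    \qquad
    S_{nk}:=\sum_{i=1}^k \mathbf{1}_{w\cdot z_i\ge 0}\,,
\end{equation*}
and returns the score $S_{nk}/k$. The score is unchanged by rescaling, so we work with the unit ball $\{z:\norm{z}\le 1\}$ and the half ball $\{z:\norm{z}\le 1,\ e\cdot z\ge 0\}$, where $e$ is a fixed unit vector. For independent uniform samples from either set, the points and their sum are almost surely nonzero.

\subsection{Concentration Inequalities for the Score}

The first theorem describes an interior point and the second a boundary point. Both hold for all $n\ge 1$, and both are proved in Appendix~\ref{sec:proofs}.

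\begin{theorem}\label{thm:full}
Suppose that $k\ge 3$ and that $z_1,\ldots,z_k$ are independent and uniform in the $n$-dimensional ball. For every $\epsilon>0$,
\begin{equation*}
    \p\Big[\,\lvert S_{nk}/k-1/2\rvert>\epsilon\Big]\le \frac{3}{\epsilon^{2}}\sqrt{\frac nk}\,.
\end{equation*}
\end{theorem}

\begin{theorem}\label{thm:half}
Suppose that $k\ge 1$ and that $z_1,\ldots,z_k$ are independent and uniform in the $n$-dimensional half ball. For every $\epsilon>0$,
\begin{equation*}
    \p\Big[1-S_{nk}/k\ge\epsilon\Big]\le \frac{1}{\epsilon}\sqrt{\frac{2n}{k}}\,.
\end{equation*}
\end{theorem}

Theorem~2.1 of \citet{hickok} bounds the first probability by $\epsilon^{-2}(C_1\sqrt{n/k}+C_2\,n/k)$ for some universal constants. It follows with $C_1=3$ and $C_2=0$. Their Theorem~2.2 bounds the second probability by $\frac{3}{\sqrt[3]{4}}\,\frac{n+1}{\epsilon\sqrt[3]{k}}$. It follows because $\sqrt2\le 3/\sqrt[3]{4}$, $\sqrt n\le n+1$, and $\sqrt{k}\ge\sqrt[3]{k}$.

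\section{Conclusions}

The interior guarantee for the hyperplane score follows from a sign change, and the boundary guarantee follows from the angle of a wedge. The two resulting bounds have the same rate. In the ball and half-ball models, the test $S_{nk}/k>3/4$ therefore reaches any fixed error probability once $k$ is a large enough multiple of $n$, whereas the earlier boundary bound required $k$ of order $n^3$. We have not optimized the constants.

\subsection*{AI use statement}

This note, including its proofs, was written by an AI model.

\begin{thebibliography}{99}

\bibitem[Calder et~al.(2022)]{cps}
J.~Calder, S.~Park, and D.~Slep\v{c}ev.
Boundary estimation from point clouds: Algorithms, guarantees and applications.
\emph{Journal of Scientific Computing}, 92, 2022. arXiv:2111.03217.

\bibitem[Chen et~al.(2011)]{cgs}
L.~H.~Y. Chen, L.~Goldstein, and Q.-M. Shao.
\emph{Normal Approximation by Stein's Method}. Springer, 2011.

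\bibitem[Cover(1965)]{cover}
T.~M. Cover.
Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition.
\emph{IEEE Transactions on Electronic Computers}, EC-14:326--334, 1965.

\bibitem[Devroye and Wagner(1979)]{dw}
L.~Devroye and T.~J. Wagner.
Distribution-free performance bounds for potential function rules.
\emph{IEEE Transactions on Information Theory}, 25:601--604, 1979.

\bibitem[Goemans and Williamson(1995)]{gw}
M.~X. Goemans and D.~P. Williamson.
Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming.
\emph{Journal of the ACM}, 42:1115--1145, 1995.

\bibitem[Hickok et~al.(2026)]{hickok}
A.~Hickok, V.~Galanti, O.~Al Dalahmah, and A.~J. Blumberg.
Boundary detection for high-dimensional point clouds.
arXiv:2610.23590, 2026.

\bibitem[Ho and Chen(1978)]{hochen}
S.-T. Ho and L.~H.~Y. Chen.
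An $L_p$ bound for the remainder in a combinatorial central limit theorem.
\emph{Annals of Probability}, 6:231--249, 1978.

\bibitem[Kontorovich and Larsen(2026)]{kl}
A.~Kontorovich and K.~G. Larsen.
A fine-grained understanding of uniform convergence for halfspaces.
arXiv:2605.06004, 2026.

\bibitem[Rogers and Wagner(1978)]{rw}
W.~H. Rogers and T.~J. Wagner.
A finite sample distribution-free performance bound for local discrimination rules.
\emph{Annals of Statistics}, 6:506--514, 1978.

\bibitem[Vapnik and Chervonenkis(1971)]{vc}
V.~N. Vapnik and A.~Ya. Chervonenkis.
On the uniform convergence of relative frequencies of events to their probabilities.
\emph{Theory of Probability and Its Applications}, 16:264--280, 1971.

\end{thebibliography}

\appendix

\section{Mathematical proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:full} for interior points}

\begin{proof}[Proof of Theorem~\ref{thm:full}]
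Put $Y_i=1$ if $w\cdot z_i\ge 0$ and $Y_i=-1$ otherwise. The $Y_i$ are exchangeable and their average is $2S_{nk}/k-1$, so
\begin{equation}\label{eq:second}
    \E\big[(2S_{nk}/k-1)^2\big]=\frac1k+\frac{k-1}{k}\,\E[Y_1Y_2]\,.
\end{equation}
Let $v=z_3+\cdots+z_k$ and $u_i=z_i/\norm{z_i}$, and consider the event
\begin{equation*}
    G:=\big\{\,\lvert u_1\cdot v\rvert>2\ \text{ and }\ \lvert u_2\cdot v\rvert>2\,\big\}\,.
\end{equation*}
The number $w\cdot z_i$ is a positive multiple of $u_i\cdot v+u_i\cdot(z_1+z_2)$, and the last term has absolute value at most $2$. Hence
\begin{equation*}
    Y_1Y_2\,\mathbf{1}_G=\sgn(u_1\cdot v)\,\sgn(u_2\cdot v)\,\mathbf{1}_G\,.
\end{equation*}
Replacing $z_1$ by $-z_1$ preserves the distribution of the sample and negates the right-hand side. Its expectation is therefore $0$, and
\begin{equation*}
    \E[Y_1Y_2]\le\p[G^c]\le 2\,\p\big[\lvert u_1\cdot v\rvert\le 2\big]\,.
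\end{equation*}
Given $z_1$, the variable $u_1\cdot v$ is a sum of $k-2$ iid variables in $[-1,1]$, which have mean $0$ and variance $1/(n+2)$ by Lemma~\ref{lem:variance}. Lemma~\ref{lem:interval} then gives $\p[\lvert u_1\cdot v\rvert\le 2]\le 3\sqrt{(n+2)/(k-1)}$. Substituting in \eqref{eq:second} and using $n+2\le 3n$,
\begin{equation*}
    \E\big[(2S_{nk}/k-1)^2\big]
    \le\frac1k+6\sqrt{\frac{n+2}{k}}
    \le\big(1+6\sqrt3\big)\sqrt{\frac nk}
    \le 12\sqrt{\frac nk}\,.
\end{equation*}
The theorem follows from Markov's inequality at the level $4\epsilon^2$.
\end{proof}

It remains to prove the two lemmas.

\begin{lemma}\label{lem:variance}
If $z$ is uniform in the $n$-dimensional ball and $u$ is a fixed unit vector, then $u\cdot z$ has mean $0$ and variance $1/(n+2)$.
\end{lemma}
\begin{proof}
The mean vanishes by symmetry. Since $\p[\norm z\le r]=r^n$ for $0\le r\le 1$, we have $\E[\norm z^2]=n/(n+2)$. By rotational symmetry, $\E[(u\cdot z)^2]=\E[\norm z^2]/n$.
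\end{proof}

\begin{lemma}\label{lem:interval}
Let $\xi_1,\ldots,\xi_m$ be iid variables in $[-1,1]$ with mean $0$ and variance $\sigma^2>0$. Their sum $W$ satisfies
\begin{equation*}
    \p\big[\lvert W\rvert\le 2\big]\le\frac{3}{\sigma\sqrt{m+1}}\,.
\end{equation*}
\end{lemma}
\begin{proof}
Let $\xi_0$ be one more independent copy, let $U=W+\xi_0$, and let $f(t)=\max(-3,\min(t,3))$. Then
\begin{equation*}
    \xi_0^2\,\mathbf{1}_{\lvert W\rvert\le 2}\le\xi_0\big(f(U)-f(W)\big)\,.
\end{equation*}
Indeed, the right-hand side is nonnegative because $f$ is nondecreasing, and it equals $\xi_0^2$ when $\lvert W\rvert\le 2$. Now take expectations. By independence $\E[\xi_0f(W)]=0$, and by exchangeability $\E[\xi_jf(U)]$ is the same for $j=0,\ldots,m$. Thus
\begin{equation*}
    \sigma^2\,\p\big[\lvert W\rvert\le 2\big]
    \le\E[\xi_0f(U)]
    =\frac{\E[Uf(U)]}{m+1}
    \le\frac{3\sqrt{\E[U^2]}}{m+1}
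    =\frac{3\sigma}{\sqrt{m+1}}\,.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:half} for boundary points}

\begin{proof}[Proof of Theorem~\ref{thm:half}]
If $n=1$ or $k=1$, then $S_{nk}=k$ almost surely, so assume $n,k\ge 2$. Let $v=(z_2+\cdots+z_k)/(k-1)$. The number $w\cdot z_1$ is a positive multiple of $\norm{z_1}^2+(k-1)\,v\cdot z_1$, so
\begin{equation}\label{eq:leave}
    \E[1-S_{nk}/k]=\p[w\cdot z_1<0]\le\p[v\cdot z_1<0]\,.
\end{equation}

Condition on $v$, which is independent of $z_1$ and almost surely satisfies $e\cdot v>0$. In a plane through the origin that contains $e$ and $v$, choose polar coordinates in which $e$ has angle $0$ and $v$ has angle $\theta\in[0,\pi/2]$. Let $\varphi$ be the angle of the orthogonal projection of $z_1$ to this plane. The full ball is invariant under rotations of the plane, and the half ball is the part where $\lvert\varphi\rvert\le\pi/2$, so $\varphi$ is uniform on $[-\pi/2,\pi/2]$. We have $v\cdot z_1<0$ exactly when $\varphi<\theta-\pi/2$, which has conditional probability $\theta/\pi$.

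By Lemma~\ref{lem:mean}, each $z_i$ has mean $\mu e$ with $\mu\ge 1/(2\sqrt n)$. The distance from $\mu e$ to the line spanned by $v$ is $\mu\sin\theta$, and $\sin\theta\ge 2\theta/\pi$ by concavity. Hence
\begin{equation}\label{eq:wedge}
    \p[v\cdot z_1<0\mid v]=\frac\theta\pi\le\frac{\sin\theta}{2}\le\frac{\norm{v-\mu e}}{2\mu}\le\sqrt n\,\norm{v-\mu e}\,.
\end{equation}
By independence, $\E[\norm{v-\mu e}^2]=(\E[\norm{z_1}^2]-\mu^2)/(k-1)\le 1/(k-1)$. So \eqref{eq:leave}, \eqref{eq:wedge}, and Cauchy--Schwarz give
\begin{equation*}
    \E[1-S_{nk}/k]\le\sqrt{\frac{n}{k-1}}\le\sqrt{\frac{2n}{k}}\,.
\end{equation*}
Since $1-S_{nk}/k\ge 0$, the theorem follows from Markov's inequality.
\end{proof}

It remains to locate the centroid of the half ball.

\begin{lemma}\label{lem:mean}
For $n\ge 2$, a uniform point in the $n$-dimensional half ball has mean $\mu e$ with $\mu\ge 1/(2\sqrt n)$.
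\end{lemma}
\begin{proof}
By symmetry, the mean is $\mu e$ with $\mu=\E\lvert e\cdot y\rvert$, where $y$ is uniform in the full ball. Let $g$ be a standard Gaussian vector in $\R^n$. Each of $y$ and $g$ has a uniformly distributed direction that is independent of its length. Also, $\E\norm y=n/(n+1)\ge 2/3$ and $\E\norm g\le\sqrt n$. Therefore
\begin{equation*}
    \mu=\frac{\E\norm y}{\E\norm g}\,\E\lvert e\cdot g\rvert
    \ge\frac{2}{3\sqrt n}\sqrt{\frac2\pi}
    \ge\frac{1}{2\sqrt n}\,,
\end{equation*}
where the last step is the inequality $9\pi\le 32$.
\end{proof}

\end{document}
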